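# How many moments determine an invariant pair?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be a regular matrix polynomial of degree at most $\ell$, with $m$ eigenvalues inside a contour and none on it. Barkatou, Boito and Segura Ugalde compute the corresponding invariant pair from $2m$ scalar moments when all geometric multiplicities equal one. We treat arbitrary Jordan structures, using $b$ generic probing vectors on each side. If no geometric multiplicity exceeds $b$, a Hankel pencil with $\min\{m,\ell+\lfloor (m-\ell)/b\rfloor\}$ block rows yields a simple invariant pair. This number is optimal in the worst case for all $\ell,m,b$. For smaller $b$, the method recovers the $b$ largest Jordan blocks at each eigenvalue. We also give a rank test for completion that does not require knowledge of $m$. Finally, for a circular contour, complex Gaussian probes and geometric multiplicities at most $b$, we bound the smallest nonzero singular value of the Hankel matrix from below, independently of the size of $P$. This bounds the number of quadrature nodes needed.

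## 1. Introduction

An invariant pair of an $n\times n$ matrix polynomial $P(z)=\sum_{j=0}^{\ell}A_jz^j$ is a pair of matrices $(X,J)$ with
$$\sum_{j=0}^{\ell}A_jXJ^j=0.$$
Such pairs represent several eigenvalues together with their Jordan chains [3, 5]. The moment method [1] selects the $m$ eigenvalues inside a contour $\Gamma$. It integrates $z^kU^*P(z)^{-1}V$, for probing matrices $U,V$ with $b$ columns, and arranges the results in a Hankel pencil with $d$ block rows. We call $d$ the *depth*. The pencil uses $2d$ moments.

Barkatou, Boito and Segura Ugalde [2, Thms. 5 and 7] show that $b=1$ and $d=m$ give a simple invariant pair when every enclosed eigenvalue has geometric multiplicity one. (Their probes must be understood as generic, since $U=0$ is not excluded in the statement.) For blocks they assume that the Hankel matrix is nonsingular, and they leave the analysis of eigenvalues with several Jordan blocks to future work. Beyn [4] and Brennan, Embree and Gugercin [6] also work under rank conditions, and Beyn's results cover all Jordan structures. The recent convergence theory in [14] concerns iterative variants and assumes simple eigenvalues with independent eigenvectors.

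Which depth guarantees the rank conditions? Counting rows suggests $\lceil m/b\rceil$. For a linear problem and $b$ at least the geometric multiplicities, this is correct, by the analysis of the block Wiedemann algorithm [20, 13]; see also [10]. That analysis needs a starting block that is generic in the whole state space. For a matrix polynomial this can be arranged with polynomial probes [19]. The constant probes of the moment method do not have this property, and $\lceil m/b\rceil$ can fail already for a diagonal quadratic problem of size three.

We prove the following results.

* For generic probes, when no geometric multiplicity exceeds $b$, the depth
$$\min\Big\{m,\ \ell+\Big\lfloor\frac{m-\ell}{b}\Big\rfloor\Big\}$$
always suffices. The same formula, with $m$ replaced by the total size of the $b$ largest Jordan blocks at each eigenvalue, holds without any multiplicity assumption (Theorem 2).
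* This depth cannot be lowered for any $\ell,m,b$. More precisely, we determine all lists of generic Kronecker indices that can occur (Proposition 1 and Theorem 3).
* For generic probes, a Hankel matrix of rank less than $b(d-\ell+1)$ has already reached its final rank (Theorem 4).
* On a circle, with complex Gaussian probes and geometric multiplicities at most $b$, the Hankel matrix obeys a quantitative lower bound at this same depth (Theorem 5).

The closest predecessors of the last result concern random block Krylov matrices of a real symmetric matrix [18, 16, 7, 15]. In that setting Kressner and Shao [15] obtain the sharp exponent of the $b$-th order eigenvalue gap. Our exponent is optimal only up to a constant factor, but the bound covers every degree and allows defective eigenvalues.

Section 2 fixes the notation. Section 3 contains the exact results, and Section 4 deals with conditioning and quadrature.

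## 2. Matrix polynomials and invariant pairs

Throughout, $P$ is regular of degree at most $\ell$, where $\ell\ge1$. The contour $\Gamma$ is simple, closed and positively oriented. It passes through no eigenvalue and encloses $m\ge1$ of them, counted with algebraic multiplicity. Norms are Euclidean or spectral, and $\operatorname{col}$ stacks matrices vertically.

An invariant pair $(X,J)$ is *minimal* if $\operatorname{col}(XJ^k)_{k<r}$ has full column rank for some $r$. It is *simple* if, in addition, each eigenvalue of $J$ has the same algebraic multiplicity for $J$ as for $P$. We use Keldysh's theorem in the following standard form.

**Theorem 1** ([9, Ch. 7], [4, Secs. 2 and 5]). *There are $X\in\mathbb C^{n\times m}$, $J\in\mathbb C^{m\times m}$ and $Y\in\mathbb C^{m\times n}$ such that $P(z)^{-1}-X(z-J)^{-1}Y$ is holomorphic inside and on $\Gamma$. The eigenvalues of $J$ are the enclosed eigenvalues of $P$, and the sizes of its Jordan blocks are their partial multiplicities. The pairs $(X,J)$ and $(Y^T,J^T)$ are minimal invariant pairs of $P$ and $P^T$, respectively.*

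Put $P_k(z)=\sum_{j>k}A_jz^{j-1-k}$. The invariance of $(X,J)$ gives
$$P(z)X(z-J)^{-1}=\sum_{k<\ell}P_k(z)XJ^k. \tag{1}$$
If $XJ^kx=0$ for $k<\ell$, then (1) gives $X(z-J)^{-1}x\equiv0$, so $x=0$ by minimality. Applying this to $P^T$ as well, we obtain
$$\operatorname{rank}\operatorname{col}(XJ^k)_{k<\ell}=m,\qquad \operatorname{rank}[Y,JY,\dots,J^{\ell-1}Y]=m. \tag{2}$$

Fix $b\ge1$. At each eigenvalue of $J$, call the $b$ largest Jordan blocks the *leading blocks*, taking all of them if there are fewer than $b$. Let $m_b$ be the total size of the leading blocks. Thus $m_b=m$ exactly when no geometric multiplicity exceeds $b$. Define
$$d_*=\min\Big\{m_b,\ \ell+\Big\lfloor\frac{m_b-\ell}{b}\Big\rfloor\Big\}. \tag{3}$$

## 3. Computation of invariant pairs

### 3.1. The block moment method

For $U,V\in\mathbb C^{n\times b}$, let
$$S_k=\frac1{2\pi i}\oint_\Gamma z^kP(z)^{-1}V\,dz,\qquad M_k=U^*S_k,\qquad H^{r,c}=[M_{i+j}]_{0\le i<r,\ 0\le j<c}.$$
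At depth $d$ the method uses
$$H_0=H^{d,d},\qquad H_1=[M_{i+j+1}]_{0\le i,j<d},\qquad S=[S_0,\dots,S_{d-1}].$$
Set $L_r(U)=\operatorname{col}(U^*XJ^k)_{k<r}$ and $K_c(V)=[YV,JYV,\dots,J^{c-1}YV]$. By Theorem 1, $S_k=XJ^kYV$, and therefore
$$H^{r,c}=L_rK_c,\qquad H_1=L_dJK_d,\qquad S=XK_d. \tag{4}$$

We call $(U,V)$ *generic* if every $H^{r,c}$ has the largest rank possible for the given $P,\Gamma,b$. By the Cayley–Hamilton theorem, only $r,c\le m$ matter. The other pairs therefore lie in the zero set of a nonzero polynomial in the entries of $\overline U$ and $V$, and form a set of measure zero.

We identify $\mathbb C^{bc}$ with the vector polynomials $p=(p_1,\dots,p_b)^T$ of degree less than $c$. If $v_i$ are the columns of $V$, then
$$K_c(V)p=\sum_{i=1}^b p_i(J)Yv_i. \tag{5}$$
Let $\mathcal R(V)$ be the range of $K_m(V)$. It is the smallest $J$-invariant subspace containing the columns of $YV$.

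### 3.2. Krylov matrices with generic probes

In this subsection $(J,Y)$ is any pair satisfying the second condition in (2). The first lemma is classical for $Y=I$; see [13].

**Lemma 1.** *For every $V$ we have $\dim\mathcal R(V)\le m_b$. Equality holds for some $V$. Whenever it holds, the Jordan blocks of $J|_{\mathcal R(V)}$ are the leading blocks of $J$.*

*Proof.* Spectral projectors are polynomials in $J$, so $\mathcal R=\mathcal R(V)$ splits according to the eigenvalues. Maximal dimension of each component is a nonempty Zariski open condition on $V$. We may thus treat one eigenvalue at a time and assume that $J$ is nilpotent.

The restriction $J|_{\mathcal R}$ has $\dim(\mathcal R/J\mathcal R)\le b$ blocks. The number of its blocks of size greater than $k$ is
$$\dim(\ker J\cap J^k\mathcal R)\le\dim(\ker J\cap\operatorname{range}J^k).$$
Hence its $i$-th largest block is no larger than that of $J$. This proves the inequality and the last assertion.

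Let $e_i$ be cyclic vectors of the leading blocks, and let $E$ be the sum of these blocks. By (2), the ranges of $Y$ and $J$ together span the space. We can therefore choose $v_i$ with $Yv_i-e_i\in\operatorname{range}J$. Project $\mathcal R$ onto $E$ along the other blocks. The image $E'$ is invariant and satisfies $E'+JE=E$. Nilpotency gives $E'=E$, so $\dim\mathcal R\ge\dim E$. ∎

The next lemma is where the degree enters. Its proof differentiates at a point of maximal rank, in the spirit of the Grauert–Mülich theorem on vector bundles [17].

**Lemma 2.** *Let $L$ be a fixed matrix, let $c\ge\ell$, and suppose that $V$ maximizes the rank of $LK_c(V)$. Suppose that a nonzero vector polynomial $p$ of degree at most $c-\ell$ satisfies*
$$p,\ zp,\ \dots,\ z^{\ell-1}p\in\ker LK_c(V).$$
*Then the range of $LK_c(V)$ is $L\mathcal R(V)$.*

*Proof.* Let $y^*LK_c(V)=0$ and $LK_c(V)q=0$. We claim that $y^*LK_c(W)q=0$ for every $W$. Let $r$ be the maximal rank. For nonzero $y,q$, choose bases in which $LK_c(V)=\operatorname{diag}(I_r,0)$ and $y,q$ are the $(r+1)$-st coordinate vectors. The leading minor of order $r+1$ of $LK_c(V+tW)$ is then $t\,y^*LK_c(W)q+O(t^2)$. It vanishes identically, which proves the claim.

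Put $w^*=y^*L$ and take $q=z^jp$. Since the columns of $W$ are arbitrary, (5) gives
$$w^*p_i(J)J^jY=0\qquad(1\le i\le b,\ 0\le j<\ell).$$
By (2), $w^*p_i(J)=0$ for all $i$. Some $p_i$ is nonzero, so the sequence $w^*J^kYV$ satisfies a linear recurrence of order less than $c$. Its first $c$ terms vanish, hence all its terms do. Thus every $y^*$ that annihilates the range of $LK_c(V)$ annihilates $L\mathcal R(V)$. ∎

The increments $\operatorname{rank}K_c-\operatorname{rank}K_{c-1}$ are nonincreasing and at most $b$. Hence there are unique integers $k_1\ge\dots\ge k_b\ge0$, the *Kronecker indices*, with
$$\operatorname{rank}K_c(V)=\sum_{i=1}^b\min\{c,k_i\}\qquad\text{for all }c.$$
We call the indices generic when $V$ maximizes all these ranks.

**Proposition 1.** *The generic Kronecker indices satisfy*
$$k_1+\dots+k_b=m_b,\qquad k_1-k_b\le\ell,\qquad k_1\le d_*.$$

*Proof.* The first statement is Lemma 1. The matrix $K_{k_b+1}(V)$ has dependent columns, so its kernel contains a nonzero $p$ of degree at most $k_b$. By (5), $z^jp\in\ker K_{k_b+\ell}(V)$ for $j<\ell$. Lemma 2 with $L=I$ shows that $K_{k_b+\ell}(V)$ has range $\mathcal R(V)$, that is, $k_1\le k_b+\ell$. Consequently
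$$m_b\ge k_1+(b-1)(k_1-\ell),$$
so $k_1\le\ell+(m_b-\ell)/b$. Clearly also $k_1\le m_b$. ∎

### 3.3. Invariant pairs from moment pencils

**Theorem 2.** *Let $P$ have any Jordan structure inside $\Gamma$, and let $b\ge1$.*

1. *For all $U,V,d$ we have $\operatorname{rank}H_0\le m_b$.*
2. *If $(U,V)$ is generic and $d\ge d_*$, then $\operatorname{rank}H_0=m_b$.*
3. *Suppose $\operatorname{rank}H_0=m_b$. Choose any $\Phi,\Psi\in\mathbb C^{bd\times m_b}$ for which $\Phi^*H_0\Psi$ is nonsingular, and put*
$$C=(\Phi^*H_0\Psi)^{-1}\Phi^*H_1\Psi.$$
*Then $(S\Psi,C)$ is a minimal invariant pair of $P$, and the Jordan blocks of $C$ are the leading blocks of $J$. If no enclosed eigenvalue has geometric multiplicity greater than $b$, the pair is simple and carries all $m$ eigenvalues.*

*Proof.* Part 1 follows from (4) and Lemma 1.

For part 2 it suffices to find one pair $(U,V)$ that gives rank $m_b$. Choose $V$ with generic Kronecker indices. By Proposition 1, $K_d(V)$ has range $\mathcal R=\mathcal R(V)$, of dimension $m_b$. Let $X_{\mathcal R},J_{\mathcal R}$ be the restrictions of $X,J$ to $\mathcal R$, written in a basis of $\mathcal R$.

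By the first condition in (2), the pair $(J_{\mathcal R}^T,X_{\mathcal R}^T)$ satisfies the assumption of Section 3.2. Its Krylov matrix with probe $\overline U$ is the transpose of $L_d(U)|_{\mathcal R}$. All Jordan blocks of $J_{\mathcal R}$ are leading, so this pair has the same $m_b$ and $d_*$. A second application of Proposition 1 gives a $U$ for which $L_d(U)$ is injective on $\mathcal R$. Then $L_dK_d$ has rank $m_b$.

For part 3, put $Z=K_d\Psi$. Since $\Phi^*L_dZ$ is nonsingular, $Z$ has $m_b$ independent columns. By Lemma 1 they form a basis of $\mathcal R(V)$. Thus $JZ=ZC'$ for a matrix $C'$ whose Jordan blocks are the leading blocks of $J$. From (4),
$$\Phi^*H_1\Psi=\Phi^*L_dJZ=(\Phi^*H_0\Psi)C',$$
so $C'=C$. Finally $S\Psi=XZ$, and hence
$$S\Psi C^k=XJ^kZ\qquad(k\ge0). \tag{6}$$
Invariance and minimality now follow from those of $(X,J)$. ∎

**Remark 1.** For $b=1$ we have $d_*=m_1$, and at this depth we may take $\Phi=\Psi=I$. If all geometric multiplicities equal one, this is the result of [2]. For $\ell=1$ we have $d_*=\lceil m_b/b\rceil$.

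### 3.4. Optimality of the depth

The bound $k_1-k_b\le\ell$ is the only restriction on the generic indices.

**Theorem 3.** *Fix $\Gamma,\ell,b$.*

1. *Let $k_1\ge\dots\ge k_b\ge0$ be integers with $k_1\ge1$ and $k_1-k_b\le\ell$. They are the generic Kronecker indices of some diagonal polynomial of degree $\ell$ whose enclosed eigenvalues are semisimple, with multiplicities at most $b$.*
2. *For every $m\ge1$ there is such a polynomial, with $m$ enclosed eigenvalues, for which $\operatorname{rank}H_0<m$ for all $d<d_*$ and all $U,V$.*

*Proof.* Choose squarefree, pairwise coprime scalar polynomials $\varphi_1,\dots,\varphi_t,f_1,\dots,f_b$ of degree at most $\ell$, with all roots inside $\Gamma$, such that
$$\sum_j\deg\varphi_j=k_b,\qquad \deg f_i=k_i-k_b.$$
Take $P=\operatorname{diag}(\varphi_1I_b,\dots,\varphi_tI_b,f_1,\dots,f_b)$. If needed, append a diagonal entry of degree $\ell$ with roots outside $\Gamma$; it plays no role below.

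The $k$-th moment of $P^{-1}Vp$ is $XJ^kK_c(V)p$. By (2), therefore,
$$K_c(V)p=0\iff P^{-1}Vp\text{ has no pole inside }\Gamma. \tag{7}$$
Partition $V$ into $b\times b$ blocks $V_1,\dots,V_{t+1}$, which we may assume invertible. With $\varphi=\prod_j\varphi_j$, condition (7) says that $\varphi$ divides $p$ and that $f_i$ divides $(V_{t+1}p)_i$. Equivalently, the polynomial $\varphi f_i$, of degree $k_i$, divides $(V_{t+1}p)_i$ for each $i$. The kernel thus has dimension $\sum_i\max\{c-k_i,0\}$, which proves part 1.

For part 2, if $m<\ell$, use the list $(m,0,\dots,0)$. Otherwise write $m-\ell=bq+r$ with $0\le r<b$. Take $k_1=q+\ell$, then $r$ indices equal to $q+1$, and the remaining ones equal to $q$. In both cases the sum is $m$ and $k_1=d_*$. Hence $\operatorname{rank}K_d(V)<m$ for $d<d_*$ and every $V$. ∎

**Example 1.** The depth $d_*$ can be necessary even with simple eigenvalues. Let
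$$P(z)=\operatorname{diag}(z^\ell-a_1,\dots,z^\ell-a_n),\qquad n=bq+1,$$
where the $a_i$ are distinct and nonzero, and let $\Gamma$ enclose all the roots. Then $m=\ell n$ and $d_*=\ell(q+1)$. By (7), $K_d(V)$ has the same rank as the map sending $p$ to the remainders of $(Vp)_i$ modulo $z^\ell-a_i$. For $d=d_*-1$, the $n$ coefficients of $z^{\ell-1}$ in these remainders depend on only $bq<n$ coefficients of $p$. So the rank is less than $m$.

### 3.5. A stopping criterion

When $m_b$ is unknown, one might increase $d$ until $H_0$ becomes singular or its rank stops growing. Both rules can fail.

**Example 2.** Let $P(z)=\operatorname{diag}(z^2-1,z^2-4,z^2-9)$ and $b=2$, with all six eigenvalues enclosed. The even moments vanish and $M_1=U^*V$. At depth $3=m/b$,
$$H_0=\begin{bmatrix}0&M_1&0\\M_1&0&M_3\\0&M_3&0\end{bmatrix}$$
has rank at most $4$ for all probes. The generic ranks at depths $1,2,3,4$ are $0,4,4,6$.

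A sufficiently large rank deficiency does certify completion.

**Theorem 4.** *For generic $(U,V)$ and every $d\ge\ell$,*
$$\operatorname{rank}H_0\ge\min\{m_b,\ b(d-\ell+1)\}.$$
*Thus $\operatorname{rank}H_0<b(d-\ell+1)$ implies $\operatorname{rank}H_0=m_b$. This test is passed at the latest when $d=\ell+\lfloor m_b/b\rfloor$.*

*Proof.* Suppose $\operatorname{rank}H_0<b(d-\ell+1)$. We first use the shift structure of Hankel kernels, as in [11]. For $1\le c\le 2d-1$, let $\mathcal N_c=\ker H^{2d-c,c}$. Shifting the defining equations gives, for $2\le c\le2d-2$,
$$\mathcal N_c\cap z\mathcal N_c=z\mathcal N_{c-1},\qquad \mathcal N_c+z\mathcal N_c\subseteq\mathcal N_{c+1},$$
and the inclusion also holds for $c=1$ when $d>1$. Hence $\dim\mathcal N_c$ is convex in $c$, and $\operatorname{rank}H^{2d-c,c}$ is concave. It follows that one of
$$H^{d+\ell-1,\,d-\ell+1},\qquad H^{d-\ell+1,\,d+\ell-1}$$
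has rank less than $b(d-\ell+1)$. Replacing $(P,U,V)$ by $(P^T,\overline V,\overline U)$ exchanges the two cases, so assume it is the first.

There is then a nonzero $p\in\mathcal N_{d-\ell+1}$, and $z^jp\in\ker H_0$ for $j<\ell$. Lemma 2 with $L=L_d(U)$ gives
$$\operatorname{rank}H_0=\operatorname{rank}L_d(U)|_{\mathcal R},\qquad\mathcal R=\mathcal R(V). \tag{8}$$

For this fixed $V$ and any left probe, $\operatorname{rank}L_r|_{\mathcal R}=\operatorname{rank}H^{r,m}$. So $U$ maximizes all these ranks, and $\dim\mathcal R=m_b$ by Theorem 2. Proposition 1 therefore applies to $(J_{\mathcal R}^T,X_{\mathcal R}^T)$ with probe $\overline U$. Call the resulting indices $k_i'$; their sum is $m_b$.

By (8), $L_{d-\ell+1}|_{\mathcal R}$ has rank less than $b(d-\ell+1)$. Hence $k_b'\le d-\ell$, and so $k_1'\le d$. Thus $L_d$ is injective on $\mathcal R$, and (8) equals $m_b$. The last assertion follows from $\operatorname{rank}H_0\le m_b$. ∎

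Example 2 with $d=3$ shows that the strict inequality in the test cannot be relaxed in general. For $b=\ell=1$, the test is of the familiar early termination type [12].

## 4. Conditioning and numerical approximation

### 4.1. A lower bound for the Hankel matrix

From now on $\Gamma$ is the unit circle and $\max_\Gamma\|P(z)\|=1$. Any circle can be reduced to this case by scaling $P$ and changing the variable affinely.

We write $\sigma_k$ for the $k$-th largest singular value. For a square matrix, $s_k$ denotes the $k$-th smallest, with $s_k=\infty$ if $k$ exceeds the size. Set
$$\kappa=\max_\Gamma\|P(z)^{-1}\|,\qquad \delta=\min\Big\{1,\ \min_{|z|\le1}s_{b+1}(P(z))\Big\}.$$
Then $\delta>0$ exactly when no enclosed eigenvalue has geometric multiplicity greater than $b$. A *Gaussian* matrix has independent standard complex normal entries, with $\mathbb E|g|^2=1$.

**Theorem 5.** *There is an absolute constant $a$ with the following property. Suppose $\delta>0$, let $0<\varepsilon<1$, and put*
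$$\Lambda=\frac{2b\ell m\kappa}{\delta\varepsilon}.$$
*If $U,V$ are independent and Gaussian, then with probability at least $1-\varepsilon$,*
$$\sigma_m(H_0)\ge\Lambda^{-a\,d_*}\qquad\text{for every }d\ge d_*.$$

**Remark 2.** The exponent must grow linearly with $d_*$. Take $P$ proportional to $\operatorname{diag}\big((z-\alpha e^{2\pi ij/d})I_b\big)_{j<d}$, where $d\ge2$ and $0<\alpha\le1/2$. Then $d_*=d$, $\kappa\le3$ and $\delta\ge\alpha/d$. The matrix $H_0$ is $m\times m$, and for fixed probes its last block row is $O(\alpha^{d-1})$ as $\alpha\to0$.

The proof occupies Sections 4.2–4.4. Since increasing the depth cannot decrease $\sigma_m(H_0)$, we take $d=d_*$. Theorem 2 gives $m/b\le d\le m$. All constants in $O(\cdot)$ below are absolute, and $\Lambda\ge2$ absorbs numerical factors.

### 4.2. A normalized invariant pair

The spectral radius of $J$ is less than one and $(X,J)$ is minimal. After a change of basis in Theorem 1, we may therefore assume
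$$\sum_{k\ge0}\|XJ^kx\|^2=\|x\|^2\qquad(x\in\mathbb C^m). \tag{9}$$
In particular $\|J\|\le1$ and $\|X\|\le1$. Put $\omega=1/(3\kappa\ell^2)$ and $\theta_0=\delta\omega/(4\ell^2)$.

**Lemma 3.** *For all $x\in\mathbb C^m$ and $z\in\mathbb C$:*

1. $\|x\|\le\kappa\sum_{k<\ell}\|XJ^kx\|$;
2. $\omega\|x\|\le\|(z-J)x\|+\|Xx\|$;
3. $s_{b+1}(z-J)\ge\theta_0$;
4. $\|x\|^2\le\sum_{k\ge0}\|x^*J^kY\|^2$.

*Proof.* We use the $L^2$ norm on $\Gamma$ for normalized arc length. By (9), the function $X(z-J)^{-1}x$ has norm $\|x\|$. By Parseval's identity, $\|P_k(z)w\|_{L^2}\le\|P(z)w\|_{L^2}\le\|w\|$. Part 1 now follows from (1).

For $|z|\le1+1/\ell$ and $k<\ell$, factoring $z^k-J^k$ gives
$$\|XJ^kx\|\le3\|Xx\|+3\ell\|(z-J)x\|.$$
Insert this in part 1. For larger $|z|$ we have $\|(z-J)x\|\ge\|x\|/\ell$. This proves part 2.

Let $|z|\le1$. Since $\|A_j\|\le1$,
$$\|P(z)Xx\|=\Big\|\sum_jA_jX(z^j-J^j)x\Big\|\le\ell^2\|(z-J)x\|.$$
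Suppose $s=s_{b+1}(z-J)\le\omega/2$. On a subspace of dimension $b+1$ we have $\|(z-J)x\|\le s\|x\|$, and thus $\|Xx\|\ge\omega\|x\|/2$. The image of this subspace under $X$ shows that $\delta\le2\ell^2s/\omega$. So $s\ge2\theta_0$, which also holds if $s>\omega/2$. For $|z|>1$, comparison with $z/|z|$ gives
$$s_{b+1}(z-J)\ge\max\{|z|-1,\ 2\theta_0-(|z|-1)\}\ge\theta_0.$$

Finally, $f(z)=P(z)X(z-J)^{-1}x=\sum_jf_jz^j$ is a polynomial by (1), and $\sum_j\|f_j\|^2\le\|x\|^2$. The $k$-th moment of $P^{-1}f$ equals both $XJ^kx$ and $XJ^k\sum_jJ^jYf_j$. Hence $x=\sum_jJ^jYf_j$. Multiplying by $x^*$ and applying the Cauchy–Schwarz inequality gives part 4. ∎

### 4.3. Left inverses and approximate recurrences

Let $G=U^*$, and write
$$B(z)=\begin{bmatrix}z-J\\GX\end{bmatrix},\qquad L=L_d(U)=\operatorname{col}(GXJ^k)_{k<d}.$$
We use Edelman's formula [8]: a $k\times k$ Gaussian matrix satisfies $\mathbb P(\sigma_{\min}\le t)=1-e^{-kt^2}$. It implies
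$$\mathbb E\,\sigma_{\min}^{-1}\le2\sqrt k. \tag{10}$$

**Lemma 4.** *Fix $z$, an integer $0\le h\le b$ and $0<\theta\le\omega/2$, and suppose $s_{h+1}(z-J)\ge\theta$. If $G'$ is an $h\times n$ Gaussian matrix and $\tau=\sigma_{\min}\big(\operatorname{col}(z-J,G'X)\big)$, then*
$$\mathbb E\,\tau^{-1/2}\le\Lambda^{O(1)}\theta^{-1/2}.$$

*Proof.* Let $W$ be spanned by the right singular vectors of $z-J$ with singular values below $\theta$. Then $\dim W\le h$. If $W=0$, then $\tau\ge\theta$.

Otherwise, Lemma 3 gives $\|Xw\|\ge\omega\|w\|/2$ on $W$. The restriction of $G'$ to $XW$ is Gaussian. By (10), $s=\sigma_{\min}(G'X|_W)$ satisfies $\mathbb E s^{-1}\le4\sqrt h/\omega$. Write $x=w+w'$ with $w\in W$ and $w'\perp W$. Then
$$\|w'\|\le\frac{\|(z-J)x\|}{\theta},\qquad \|w\|\le\frac{\|G'Xx\|+\|G'X\|\,\|w'\|}{s}.$$
Therefore $\tau^{-1}\le\theta^{-1}(1+\|G'X\|)(1+s^{-1})$. Since $\mathbb E\|G'X\|_F^2\le hm$, the Cauchy–Schwarz inequality completes the proof. ∎

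The matrix $B(z)$ can be very close to rank deficient at some points. We nevertheless obtain holomorphic left inverses on discs whose radius is only polynomially small.

**Lemma 5.** *There is a number $\eta$, with $\Lambda^{-O(1)}\le\eta\le1/4$, such that the following holds with probability at least $1-\varepsilon/4$. For every $|\zeta|\le2$ there is a holomorphic matrix function $D$ on $|z-\zeta|<\eta$ with*
$$D(z)B(z)=I,\qquad\|D(z)\|\le\Lambda^{O(d)}.$$

*Proof.* For $\eta\le1/4$, to be fixed below, let $z_\alpha$ be the points of $\eta\mathbb Z[i]$ with $|z_\alpha|\le3$. There are at most $49\eta^{-2}$ of them. It suffices to construct $D$ on each disc $|z-z_\alpha|<2\eta$. Let $\Delta_\alpha$ be the closed disc of radius $4\eta$ about $z_\alpha$. Each point lies in at most $81$ of the $\Delta_\alpha$.

Put $h=\lfloor b/2\rfloor$, and let $G_1,G_2$ be disjoint groups of $h$ rows of $G$. Introduce auxiliary independent $m\times(m+h)$ Gaussian matrices $\Omega_1,\Omega_2$, and define
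$$F_i(z)=\Omega_i\operatorname{col}(z-J,G_iX),\qquad i=1,2.$$
These two pencils are independent and identically distributed. Almost surely, $\det F_i$ is a nonzero polynomial of degree at most $m$. If $\pi_\alpha$ is the probability that $\det F_1$ has a zero in $\Delta_\alpha$, then $\sum_\alpha\pi_\alpha\le81m$.

Call $\alpha$ *heavy* if $\pi_\alpha>\varepsilon/(2000m)$, or if $z_\alpha$ is within $5\eta$ of an eigenvalue of $J$. Call it *light* otherwise. The heavy set is deterministic and has at most $162000m^2/\varepsilon+121m$ elements. This bound does not depend on $\eta$.

*Heavy indices.* Apply Lemma 4 with all $b$ rows and $\theta=\theta_0$. By Markov's inequality and a union bound, there is an absolute constant $a_1>0$ such that, except with probability $\varepsilon/16$,
$$\sigma_{\min}(B(z_\alpha))\ge\Lambda^{-a_1}\qquad\text{for all heavy }\alpha.$$
As $a_1$ does not depend on $\eta$, we may now fix $\eta=\Lambda^{-a_1}/4$. Let $B_\alpha^+$ be the pseudoinverse of $B(z_\alpha)$. For $|z-z_\alpha|<2\eta$ we have $\|B_\alpha^+B(z)-I\|\le1/2$. So $D(z)=(B_\alpha^+B(z))^{-1}B_\alpha^+$ is a left inverse of norm at most $1/(2\eta)$.

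*Light indices.* By independence, the probability that some light $\Delta_\alpha$ contains zeros of both determinants is at most
$$\sum_{\alpha\ \mathrm{light}}\pi_\alpha^2\le\frac{81\varepsilon}{2000}<\frac{\varepsilon}{16}.$$
On a light $\Delta_\alpha$ we have $|\det(z-J)|\ge\eta^m$ and $\|z-J\|\le5$. Since $h+1\ge b/2$ and $m/b\le d$, it follows that
$$s_{h+1}(z-J)\ge(\eta/5)^{m/(h+1)}\ge(\eta/5)^{2d}.$$
Apply Lemma 4 with $\theta=\min\{\omega/2,(\eta/5)^{2d}\}$. Conditionally on $G_i$, the restriction of $\Omega_i$ to the range of $\operatorname{col}(z-J,G_iX)$ is an $m\times m$ Gaussian matrix. Together with (10), this gives
$$\mathbb E\|F_i(z)^{-1}\|^{1/2}\le\Lambda^{O(d)}\qquad(z\in\Delta_\alpha).$$

By Fubini's theorem, Markov's inequality and a union bound, except with probability $\varepsilon/16$, the area mean of $\|F_i^{-1}\|^{1/2}$ over $\Delta_\alpha$ is at most $\Lambda^{O(d)}$ for both $i$ and all light $\alpha$. Except with probability $\varepsilon/16$, also $\|\Omega_1\|,\|\Omega_2\|\le\Lambda^{O(1)}$.

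For each light $\alpha$, choose $i$ such that $F_i$ is invertible on $\Delta_\alpha$. Then $\|F_i^{-1}\|^{1/2}$ is subharmonic there. On the concentric disc of radius $2\eta$ it is at most four times its mean over $\Delta_\alpha$. Take $D=F_i^{-1}\Omega_i$, with zero columns inserted for the unused rows of $G$.

The four failure probabilities add up to at most $\varepsilon/4$. The existence of $D$ depends on $G$ alone, so the auxiliary matrices may be forgotten. ∎

For a scalar polynomial $p$, let $\|p\|$ be the Euclidean norm of its coefficients.

**Lemma 6.** *There is a deterministic $\Theta$, with $1\le\Theta\le\Lambda^{O(d)}$, such that on the event of Lemma 5,*
$$\|p\|\,\|x\|\le\Theta\big(\|p(J)x\|+\|p\|\,\|Lx\|\big) \tag{11}$$
*for all $x$ and all scalar polynomials $p$ of degree at most $d$.*

*Proof.* For $p\ne0$, write $p=\gamma fg$. Here $\gamma$ is a constant, $f$ is monic of degree $r$ with all roots in $|z|\le2$, and $g$ is a product of factors $1-z/\zeta$ with $|\zeta|>2$. Then $\|p\|\le3^d|\gamma|$ and $\|g(J)^{-1}\|\le2^d$. Hence $\|f(J)x\|\le6^d\|p(J)x\|/\|p\|$, and it suffices to prove
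$$\|x\|\le\Lambda^{O(d)}\big(\|f(J)x\|+\|Lx\|\big).$$
This is trivial for $r=0$. For $r\ge1$, consider the vector polynomial
$$q(z)=(z-J)^{-1}\big(f(z)-f(J)\big)x=\sum_{k<r}q_k(z)J^kx.$$
It has degree at most $r-1$, and its coefficient of $z^{r-1}$ is $x$. So $x$ is the sum of the residues of $q/f$. For $|z|\le3$ we have $|q_k(z)|\le9^d$, and therefore
$$B(z)q(z)=f(z)\begin{bmatrix}x\\0\end{bmatrix}+e(z),\qquad \|e(z)\|\le\|f(J)x\|+9^d\sqrt d\,\|Lx\|,$$
where $e(z)=\operatorname{col}(-f(J)x,\,GXq(z))$.

Surround each root of $f$ by a closed disc of radius $\eta'=\eta/(4r)$. Each component of the union lies within distance $\eta/2$ of one of the roots, so Lemma 5 supplies a left inverse $D$ on a neighbourhood of it. There $q/f-De/f$ is holomorphic. The residues of $q/f$ in that component are thus obtained by integrating $De/f$ over its boundary.

The boundaries have total length at most $2\pi r\eta'$, and $|f|\ge(\eta')^r$ on them. Hence
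$$\|x\|\le r(\eta')^{1-r}\Lambda^{O(d)}\max_{|z|\le3}\|e(z)\|.$$
Since $r\le d\le m$ and $\eta'\ge\Lambda^{-O(1)}$, the claim follows. ∎

### 4.4. The bound at the optimal depth

We now make the proof of Lemma 2 quantitative. The role of maximal rank is taken by the following inequality, which is related to the anti-concentration bounds of Nie [16].

**Lemma 7.** *Let $L=\sum_\alpha g_\alpha E_\alpha$, where the $E_\alpha$ are fixed matrices with $m$ columns and the $g_\alpha$ are independent standard complex normal variables. For $t,\beta>0$, the probability that there are unit vectors $x,y$ with*
$$\|Lx\|\le t,\qquad\|y^*L\|\le t,\qquad\sum_\alpha|y^*E_\alpha x|^2\ge\beta^2$$
*is at most $4mt^2/\beta^2$.*

*Proof.* Put $R=(L^*L+t^2)^{-1}$, $R'=(LL^*+t^2)^{-1}$ and $u=\log\det(L^*L+t^2)$. Differentiation with respect to $g_\alpha$ and $\overline g_\alpha$ gives
$$\partial_\alpha u=\operatorname{tr}(RL^*E_\alpha),\qquad \overline\partial_\alpha\partial_\alpha u=t^2\operatorname{tr}(RE_\alpha^*R'E_\alpha)\ge0.$$
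By Gaussian integration by parts,
$$\mathbb E\sum_\alpha\overline\partial_\alpha\partial_\alpha u=\mathbb E\sum_\alpha g_\alpha\partial_\alpha u=\mathbb E\operatorname{tr}(RL^*L)\le m.$$
A positive definite matrix $Q$ and a unit vector $x$ satisfy $Q^{-1}\succeq xx^*/(x^*Qx)$. On the event in question we thus have $R\succeq xx^*/(2t^2)$ and $R'\succeq yy^*/(2t^2)$. Hence $\sum_\alpha\overline\partial_\alpha\partial_\alpha u\ge\beta^2/(4t^2)$ there. Apply Markov's inequality. ∎

**Proposition 2.** *Put $t_0=\sqrt\varepsilon/(16\sqrt m\,\kappa\ell^{3/2}\Theta^2)$. With probability at least $1-\varepsilon/2$,*
$$\sum_{k<d}\|U^*XJ^kx\|^2\ge t_0^2\sum_{k\ge0}\|XJ^kx\|^2\qquad\text{for all }x.$$

*Proof.* By (9), we must show that $\sigma_{\min}(L)\ge t_0$. If $m\le\ell$, then $d=m$, and (11) for the characteristic polynomial of $J$ gives $\sigma_{\min}(L)\ge1/\Theta\ge t_0$.

Let $m>\ell$ and $d'=d-\ell+1$. By (3), $bd'>m-\ell$. Suppose that (11) holds and that $\|Lx\|\le t_0$ for a unit vector $x$. Since $t_0\le1/(2\Theta)$,
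$$\|p(J)x\|\ge\frac{\|p\|}{2\Theta}\qquad(\deg p\le d). \tag{12}$$
In particular, $\mathcal Z=\{q(J)x:\deg q<\ell\}$ has dimension $\ell$.

Let $L'$ consist of the first $d'$ block rows of $L$. For $j<\ell$ we have $\|L'J^jx\|\le t_0$. By (12), the restriction of $L'$ to $\mathcal Z$ has norm at most
$$t=2\Theta\sqrt\ell\,t_0\ge t_0.$$
The space $L'\mathcal Z^\perp$ has dimension at most $m-\ell<bd'$. Choose a unit vector $y\in\mathbb C^{bd'}$ orthogonal to it. Then $\|y^*L'\|\le t$.

For $j<\ell$, let $y_j\in\mathbb C^{bd}$ be $y$ shifted down by $j$ blocks and padded with zeros. Then $y_j^*L=y^*L'J^j$, so $\|y_j^*L\|\le t$. The entries of $\overline y$ are the coefficients of polynomials $p_1,\dots,p_b$ of degree less than $d'$, with $\sum_i\|p_i\|^2=1$. Write $L=\sum_\alpha g_\alpha E_\alpha$, where the $g_\alpha$ are the entries of $G$. By part 1 of Lemma 3 and (12),
$$\sum_{j<\ell}\sum_\alpha|y_j^*E_\alpha x|^2=\sum_{i=1}^b\sum_{j<\ell}\|XJ^jp_i(J)x\|^2\ge\frac1{4\kappa^2\ell\Theta^2}.$$
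For some $j$, the vectors $x,y_j$ therefore satisfy the conditions of Lemma 7 with $\beta=1/(2\kappa\ell\Theta)$. That event has probability at most
$$4mt^2/\beta^2=64m\kappa^2\ell^3\Theta^4t_0^2=\varepsilon/4.$$
Adding the failure probability of (11) completes the proof. ∎

*Proof of Theorem 5.* The statement of Proposition 2 does not depend on the basis. We apply it to $P$ with probe $U$, and to $P^T$ with the pair $(Y^T,J^T)$ and probe $\overline V$. The parameters are the same in both cases. With probability at least $1-\varepsilon$, in the basis (9), we obtain $\sigma_m(L_d)\ge t_0$ and
$$\|x^*K_d\|^2\ge t_0^2\sum_{k\ge0}\|x^*J^kY\|^2\ge t_0^2\|x\|^2\qquad\text{for all }x,$$
where the last step is part 4 of Lemma 3. Hence $\sigma_m(H_0)\ge\sigma_m(L_d)\sigma_m(K_d)\ge t_0^2\ge\Lambda^{-O(d)}$. ∎

### 4.5. The trapezoid rule

Let $\rho>1$ be such that the annulus $\rho^{-1}\le|z|\le\rho$ contains no eigenvalue, and let $\kappa_\rho$ be the maximum of $\|P(z)^{-1}\|$ on it. Take $d=d_*$, and compute $\widehat H_0,\widehat H_1,\widehat S$ by the trapezoid rule with $N$ nodes, in exact arithmetic. Let $\Phi,\Psi$ contain the $m$ leading left and right singular vectors of $\widehat H_0$, and put
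$$\widehat C=(\Phi^*\widehat H_0\Psi)^{-1}\Phi^*\widehat H_1\Psi.$$

**Corollary 1.** *There is an absolute constant $a'$ with the following property. Under the hypotheses of Theorem 5, let $0<\mathrm{tol}<1$ and*
$$N\ge2d_*+a'\,\frac{d_*\log\Lambda+\log(n\kappa_\rho/\mathrm{tol})}{\log\rho}.$$
*With probability at least $1-2\varepsilon$, the pair $(S\Psi,C)$ of Theorem 2 is a simple invariant pair carrying all $m$ eigenvalues, and*
$$\|\widehat S\Psi-S\Psi\|\le\mathrm{tol},\qquad\|\widehat C-C\|\le\mathrm{tol},\qquad \sigma_{\min}\big(\operatorname{col}(S\Psi C^k)_{k<d_*}\big)\ge n^{-1/2}\Lambda^{-a'd_*}.$$

*Proof.* With probability at least $1-2\varepsilon$, we have $\sigma:=\sigma_m(H_0)\ge\Lambda^{-ad}$ and $\|U\|,\|V\|\le u:=(2nb/\varepsilon)^{1/2}$.

The Laurent coefficients $c_j$ of $P^{-1}$ satisfy $\|c_j\|\le\kappa_\rho\rho^{-|j|}$. The trapezoid rule replaces the $k$-th moment $c_{-k-1}$ by $\sum_{s\in\mathbb Z}c_{sN-k-1}$. As $\rho^N\ge2$, the errors in $H_0,H_1,S$ are at most
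$$e=4du^2\kappa_\rho\rho^{2d-N}.$$

For $a'$ large enough, $e\le\min\{\sigma/4,\mathrm{tol}\}$. The smallest singular values of $\Phi^*\widehat H_0\Psi$ and $\Phi^*H_0\Psi$ are then both at least $\sigma/2$. So Theorem 2 applies, and $\|C\|\le2\|H_1\|/\sigma\le2du^2\kappa/\sigma$. Moreover,
$$\widehat C-C=(\Phi^*\widehat H_0\Psi)^{-1}\Phi^*\big[(\widehat H_1-H_1)\Psi-(\widehat H_0-H_0)\Psi C\big].$$
Its norm is at most $2e(1+\|C\|)/\sigma$, which is below $\mathrm{tol}$ for $a'$ large enough. Finally, (6) gives $\operatorname{col}(U^*S\Psi C^k)_{k<d}=H_0\Psi$. The last singular value in the statement is therefore at least $\sigma/(2u)$. ∎

## 5. Conclusion

With generic constant probes, the worst-case depth of the block moment method for a matrix polynomial is exactly the number $d_*$ in (3), and completion can be recognized from the rank of the Hankel matrix. On a circle, with complex Gaussian probes and geometric multiplicities at most $b$, the same depth gives a conditioning bound and a bound on the number of quadrature nodes. We have not determined the best constant in Theorem 5, and its proof does not cover real Gaussian probes or general contours.

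## References

[1] J. Asakura, T. Sakurai, H. Tadano, T. Ikegami, K. Kimura, A numerical method for polynomial eigenvalue problems using contour integral, *Japan J. Indust. Appl. Math.* 27 (2010).

[2] M. Barkatou, P. Boito, E. Segura Ugalde, A contour integral approach to the computation of invariant pairs, arXiv:1501.00880.

[3] T. Betcke, D. Kressner, Perturbation, extraction and refinement of invariant pairs for matrix polynomials, *Linear Algebra Appl.* 435 (2011).

[4] W.-J. Beyn, An integral method for solving nonlinear eigenvalue problems, *Linear Algebra Appl.* 436 (2012); arXiv:1003.1580.

[5] W.-J. Beyn, V. Thümmler, Continuation of invariant subspaces for parameterized quadratic eigenvalue problems, *SIAM J. Matrix Anal. Appl.* 31 (2009).

[6] M. C. Brennan, M. Embree, S. Gugercin, Contour integral methods for nonlinear eigenvalue problems: a systems theoretic approach, *SIAM Rev.* 65 (2023).

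[7] T. Chen, E. N. Epperly, R. A. Meyer, C. Musco, A. Rao, Does block size matter in randomized block Krylov low-rank approximation?, arXiv:2508.06486.

[8] A. Edelman, Eigenvalues and condition numbers of random matrices, *SIAM J. Matrix Anal. Appl.* 9 (1988).

[9] I. Gohberg, P. Lancaster, L. Rodman, *Matrix Polynomials*, Academic Press, 1982.

[10] E. Guerrini, R. Lebreton, I. Zappatore, On the uniqueness of simultaneous rational function reconstruction, arXiv:2002.08748.

[11] G. Heinig, K. Rost, *Algebraic Methods for Toeplitz-like Matrices and Operators*, Birkhäuser, 1984.

[12] E. Kaltofen, W.-s. Lee, Early termination in sparse interpolation algorithms, *J. Symbolic Comput.* 36 (2003).

[13] E. Kaltofen, G. Villard, On the complexity of computing determinants, *Comput. Complexity* 13 (2004).

[14] D. Kressner, Y. Liu, J. E. Roman, M. Shao, N. Shao, Linear convergence of iterative contour integral-based eigensolvers for nonlinear eigenvalue problems, arXiv:2606.13357.

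[15] D. Kressner, N. Shao, Sharp bounds for cluster robustness of randomized small-block Lanczos methods, arXiv:2612.20030.

[16] Z. Nie, Matrix anti-concentration inequalities with applications, *Proc. STOC*, 2022.

[17] C. Okonek, M. Schneider, H. Spindler, *Vector Bundles on Complex Projective Spaces*, Birkhäuser, 1980.

[18] R. Peng, S. Vempala, Solving sparse linear systems faster than matrix multiplication, *Proc. SODA*, 2021.

[19] A. Storjohann, G. Villard, Computing the rank and a small nullspace basis of a polynomial matrix, arXiv:cs/0505030.

[20] G. Villard, *A study of Coppersmith's block Wiedemann algorithm using matrix polynomials*, Research Report 975, IMAG, Grenoble, 1997.
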